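# Minimax Variance Reduction for Sensitivities of Discontinuous Performances under Mixed Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized likelihood ratio (GLR) method estimates derivatives of $\mathbb E[\varphi(g(X;\theta))]$ without bias when $\varphi$ is discontinuous. Conditional Monte Carlo and randomized quasi-Monte Carlo (RQMC) can reduce its variance. We determine how far variance reduction can go for models with $d$ bounded inputs and mixed smoothness.

Suppose that $g$, its Jacobian, its $\theta$-derivatives and the input density have mixed smoothness $\alpha$, and that $\varphi$ has $L^2$-smoothness $s\in[0,1]$. Suppose also that, at every point, each unit linear combination of the components of $g$ has at least $k$ partial derivatives bounded away from zero. Then the minimax mean square error for the $j$th derivative, from $m$ runs of the model, is $m^{-(2\alpha+1)+2(j-s)/k}$ up to logarithmic factors. This holds if $j-s\le k-3/2$, or if $j-s<\alpha k$ and the input density vanishes to order $\alpha$ on the boundary.

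The rate is attained by an unbiased estimator that takes no derivatives with respect to the inputs. When $k=d$, it is attained by RQMC applied to explicit conditional expectations.

## 1 Introduction

Many quantities estimated by simulation have the form $\mu(\theta)=\mathbb E[\varphi(g(X;\theta))]$, where $X$ is a vector of $d$ random inputs, $g$ is a smooth model, and $\varphi$ records whether certain thresholds are crossed. Densities, sensitivities of failure probabilities and Greeks of digital options are derivatives of such expectations. Differentiating the sample path misses the contribution of the jumps of $\varphi$.

The GLR method [16] recovers this contribution by integrating by parts in a chosen subset of the inputs; see [18] for an extension. The average of $m$ independent GLR estimates has mean square error (MSE) of order $m^{-1}$. Peng et al. [17] combine GLR with conditional Monte Carlo (CMC) and RQMC and report substantial gains in experiments. They also find that different choices of inputs give very different variances. Their work raises two questions: what is the best attainable convergence rate, and how does it depend on the freedom to choose the inputs?

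The benchmark is integration of a function with mixed derivatives of order $\alpha$ in each variable, for which the optimal MSE is of order $m^{-(2\alpha+1)}$ [20]. The known guarantees for discontinuous problems are weaker.

- For scrambled nets applied to a discontinuous integrand, He and Wang [9] improve the exponent $1$ by an amount of order $1/d$.
- The bounds of Ben Abdellah et al. [2] for kernel density estimation with RQMC lose their advantage over Monte Carlo as $d$ grows.
- Conditioning can do much better [13]. Gilbert, Kuo and Sloan [6] prove an MSE of $O(m^{-2+\epsilon})$ for densities after one unbounded input is integrated out; see also [7]. They need monotonicity in that input, derivatives in it of an order that grows with $d$, and the solution of an equation at each point.

In this work, we find the minimax rate for bounded inputs under mixed smoothness, in the range of orders given by condition (A.4) below. The exponent does not involve $d$. It depends instead on a *redundancy* $k$, which means that GLR remains locally applicable after any $k-1$ inputs are frozen. For a density, the optimal mean integrated square error (MISE) is
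$$m^{-(2\alpha+1)+1/k}$$
up to logarithmic factors. The price of the discontinuity therefore decreases as the model responds to more inputs. The lower bound covers adaptive methods that may use all derivatives of the model. The matching estimator is unbiased and nonadaptive, and for densities it uses only values of $g$.

In general this estimator involves integrals of a surrogate model, and only runs of the true model are counted. No surrogate is needed when a scalar output has all $d\ge2$ partial derivatives bounded away from zero. With uniform inputs and $\alpha=1$, scrambled nets then give MISE $m^{-3+1/d}$ up to logarithms. In contrast, we show that the GLR and conditional GLR estimators of [17], used with such nets and a fixed number of integrated inputs, have exponent at most $1+O(1/d)$ even on linear models.

The main new step is a smoothing lemma. We split $\varphi$ into frequency bands and, in each band, apply CMC to a small artificial binomial perturbation of the inputs. This has the effect of $\alpha$ integrations by parts in each of $k$ inputs, without knowledge of which inputs are usable.

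Several ingredients are borrowed. Integration by parts for sensitivities is standard in Malliavin calculus [5]. Binomial averaging of oscillations goes back to Euler's transformation [14], and local antithetic sampling is combined with nets in [15]. Multilevel estimation of curves and densities appears in [8], [10], surrogate-based density estimation in [11], and removal of bias by a random level in [19]. We also use Smolyak's sparse grids [4] and Bakhvalov's random-sign method for lower bounds [1].

Section 2 formulates the problem and states the optimal rate. Section 3 constructs the estimators, Section 4 gives applications, and Section 5 concludes. The proofs are in the appendix.

## 2 Generalized Likelihood Ratio Method and the Optimal Rate

Let $X$ have a known density $\rho$ on $D=[0,1]^d$, let $\Theta$ be an open interval, and let $g:D\times\Theta\to\mathbb R^n$. For an integer $j\ge1$, we want to estimate
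$$\mu^{(j)}(\theta)=\frac{d^j}{d\theta^j}\,\mathbb E[\varphi(g(X;\theta))].\tag{1}$$
A *run* is an evaluation of the model at one point of $D$.

Write $\partial_i=\partial/\partial x_i$. For $n=1$, GLR rests on the identity
$$\int_D a\,\psi'(g)\,dx=-\int_D\psi(g)\,\partial_i\!\left(\frac{a}{\partial_i g}\right)dx,\tag{2}$$
valid for smooth functions when $\partial_i g\ne0$ and $a$ vanishes on the faces $x_i\in\{0,1\}$.

**Example 1.** *Let $F$ be the distribution function of $\max_c g_c(X)$. Take $\theta=z$, replace $g$ by $g-z\mathbf 1$, and let $\varphi(y)=\prod_c\mathbf 1\{y_c\le0\}$. Then (1) is $F^{(j)}(z)$, and $j=1$ gives the density.*

For an integer $\alpha\ge1$, let
$$\|u\|_\alpha=\max_{\beta\in\{0,\dots,\alpha\}^d}\ \sup_D|\partial^\beta u|,$$
where the derivatives are required to be continuous. Define $\|u\|_{\alpha,2}$ in the same way with the $L^2(D)$ norm. Fix $B\ge1$, an integer $k\ge1$ and $s\in[0,1]$, and put
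$$\sigma=j-s.$$
We use the following conditions.

**(A.1)** The derivatives $\partial_\theta^pg$, $0\le p\le j$, are jointly continuous. For every $\theta$, the functions $\rho$, $\partial_\theta^pg$ $(0\le p\le j)$ and $\partial_ig$ $(1\le i\le d)$ have norm $\|\cdot\|_\alpha$ at most $B$.

**(A.2)** For every $(x,\theta)$ and every unit vector $\xi\in\mathbb R^n$, at least $k$ indices $i$ satisfy $|\xi\cdot\partial_ig(x;\theta)|\ge1/B$.

**(A.3)** The function $\varphi$ is bounded and measurable, and $\|\varphi(\cdot+y)-\varphi\|_{L^2(\mathbb R^n)}\le|y|^s$ for all $y\ne0$.

**(A.4)** One of the following holds:

- (i) $\sigma<\alpha k$, and $\partial_i^p\rho=0$ on the faces $x_i\in\{0,1\}$ for all $i$ and all $p<\alpha$;
- (ii) $\sigma\le k-3/2$.

**Remark 1.** *For $k=1$, condition (A.2) says that the Jacobian has full row rank, uniformly. The indices may depend on $x$ and $\xi$, so neither monotonicity nor global invertibility is assumed. If the Jacobian has $k$ disjoint $n\times n$ blocks with bounded inverses, then (A.2) holds for a suitable $B$. One always has $k\le d-n+1$.*

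*Since $g$ is bounded, $\varphi$ may be multiplied by a smooth cutoff. After rescaling, every bounded measurable $\varphi$ then satisfies (A.3) with $s=0$, and indicators of polyhedra satisfy it with $s=1/2$. Case (ii) of (A.4) allows uniform inputs.*

The notation $\widetilde O$ hides a constant and a power of $\log m$, both depending only on $d,n,\alpha,j,s,B$. All results are for sufficiently large $m$.

**Theorem 1.** *Under (A.1)–(A.4), $\mu$ is $j$ times continuously differentiable. There is an unbiased estimator of $\mu^{(j)}(\theta)$ that uses at most $m$ runs on average and has variance*
$$\widetilde O\big(m^{-(2\alpha+1)+2\sigma/k}\big).$$
*Each run returns only $g,\partial_\theta g,\dots,\partial_\theta^jg$. The locations of the runs do not depend on $g$ or $\varphi$.*

For the lower bound, an *algorithm* may be randomized, biased and adaptive, and each run reveals $g$ in an arbitrarily small neighborhood of the chosen point. The expected number of runs must be at most $m$ for every model.

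**Theorem 2.** *Let $k\le d-n+1$, let $\Theta=(-1,1)$, and let $B$ exceed a constant depending on $d$. Fix $\rho$ as in (A.1) and assume (A.4). There is $c>0$, independent of $m$, such that the following hold.*

*(a) For each $m$ there is a $\varphi$ satisfying (A.3) for which every algorithm has, on some model satisfying (A.1)–(A.2), an MSE for $\mu^{(j)}(0)$ of at least $c\,m^{-(2\alpha+1)+2\sigma/k}$.*

*(b) In Example 1, where $s=1/2$, every algorithm for the curve $F^{(j)}$ has, on some such model, a MISE over $(-1,1)$ of at least $c\,m^{-(2\alpha+1)+(2j-1)/k}$.*

In Example 1 the runs of Theorem 1 serve all $z$ at once. Both parts of Theorem 2 are therefore matched up to logarithms.

The idea behind the exponent comes from (2). If $\psi$ oscillates at frequency $2^l$, one integration by parts gains a factor $2^{-l}$. Mixed smoothness permits $\alpha$ such steps in each of $k$ different inputs, for a total gain of $2^{-\alpha kl}$. This gain reaches $m^{-\alpha}$ at frequency $m^{1/k}$, where the $j$th derivative of $\varphi$ has size $m^{\sigma/k}$.

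## 3 Variance Reduction

### 3.1 Conditional Monte Carlo Method

Fix an even real Schwartz function $K$ on $\mathbb R^n$ whose Fourier transform is $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. Put $K_0=K$ and
$$K_l(y)=2^{nl}K(2^ly)-2^{n(l-1)}K(2^{l-1}y),\qquad l\ge1.$$
Let $\varphi_l=\varphi*K_l$. For $l\ge1$, its spectrum lies in $2^{l-1}\le|\xi|\le2^{l+1}$. Define
$$u_l(x)=\rho(x)\,\partial_\theta^j\big[\varphi_l(g(x;\theta))\big]=\rho(x)\sum_{1\le|\gamma|\le j}P_\gamma(x)\,(\partial^\gamma\varphi_l)(g(x;\theta)),\tag{3}$$
where each $P_\gamma$ is a polynomial in the $\theta$-derivatives of $g$. We will show that $\mu^{(j)}(\theta)=\sum_l\int_Du_l$. For the density of a scalar output, (3) is simply $u_l=\rho\,K_l(z-g)$.

The functions $u_l$ oscillate, and we smooth them by conditioning. Choose $c_0$ such that
$$\cos\big(1/(32B^2)\big)^{c_0}\le2^{-(\alpha d+n)}.\tag{4}$$
At level $l$, put $h=2^{-l}/(2B)$ and $N=\lceil c_0l\rceil$. Let $l_0\ge1$ be such that $Nh\le1/2$ for all $l\ge l_0$. For such $l$, let $Z$ be binomial with parameters $(N,1/2)$. For a function $u$ on $[0,1]$, define
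$$
\begin{aligned}
S^{\rm in}u(t)&=(1-Nh)\,\mathbb E\,u\big((1-Nh)t+hZ\big),\\
S^{\rm bd}u(t)&=h\sum_{\nu=0}^{N-1}\mathbb P(Z>\nu)\,\big[u((\nu+t)h)+u(1-(\nu+t)h)\big].
\end{aligned}
$$

Given $Z$, the unit interval consists of $[hZ,\,hZ+1-Nh]$, together with $Z$ cells of length $h$ on its left and $N-Z$ on its right. Since $N-Z$ has the law of $Z$,
$$\int_0^1(S^{\rm in}+S^{\rm bd})u=\int_0^1u.$$

Let $S_l$ apply $S^{\rm in}+S^{\rm bd}$ in each of the $d$ coordinates. For $l<l_0$, let $S_l$ be the identity. Then $\int_DS_lu_l=\int_Du_l$, and one value of $S_lu_l$ costs at most $(3N+1)^d$ runs. The variable that is integrated out is artificial, so the conditional expectation is a finite sum for every model.

The highest levels are handled by a single random term. Put
$$\delta=\min(1,\alpha k-\sigma),\qquad L=\lceil(\alpha+1)\delta^{-1}\log_2m\rceil.$$
Draw $\Lambda>L$ with probabilities $\pi_l=(2^\delta-1)2^{-\delta(l-L)}$, draw an independent uniform point $U_0\in D$, and set
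$$T=S_\Lambda u_\Lambda(U_0)/\pi_\Lambda .$$

### 3.2 Randomized Quasi-Monte Carlo Method

Let $Q_m$ be an unbiased random linear quadrature rule on $D$, with $O(m)$ points on average, such that whenever $\|u\|_\alpha<\infty$,
$$\operatorname{Var}Q_mu\le\widetilde O(m^{-1})\,\min\big(\|u\|_2^2,\ m^{-2\alpha}\|u\|_{\alpha,2}^2\big).\tag{5}$$
Scrambled digital nets with bounded quality parameter satisfy (5) for $\alpha=1$ [3, Chapter 13]. Randomly dilated and shifted Frolov lattices, after a smooth change of variables, satisfy it for every $\alpha$ [12], [20]. Define
$$\widehat\mu_{\rm Q}=\sum_{l=0}^LQ_m(S_lu_l)+T.\tag{6}$$

**Theorem 3.** *Assume (A.1)–(A.4), and in case (ii) assume also that $k=d$. Then $\widehat\mu_{\rm Q}$ is unbiased for $\mu^{(j)}(\theta)$, uses $O(m\log^{d+1}m)$ runs on average, and*
$$\operatorname{Var}\widehat\mu_{\rm Q}=\widetilde O\big(m^{-1-2(\alpha k-\sigma)/d}\big).$$
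*For $k=d$, this is the optimal rate of Theorems 1 and 2.*

Estimator (6) is a weighted sum with one term per run. Besides the model, it evaluates only $\rho$ and derivatives of the known functions $\varphi_l$.

### 3.3 A Control Variate for General Redundancy

Let $\tilde g$ and $\tilde P_\gamma$ be the sparse-grid approximations of $g$ and $P_\gamma$ given by Lemma 3 in the appendix. They use $O(m\log^{d-1}m)$ runs. Let $\tilde u_l$ be the right-hand side of (3) with these approximations substituted. With independent uniform points $U_1,\dots,U_m\in D$, define
$$\widehat\mu=\sum_{l=0}^L\left[\int_D\tilde u_l+\frac1m\sum_{\nu=1}^mS_l(u_l-\tilde u_l)(U_\nu)\right]+T.\tag{7}$$
This is the estimator of Theorem 1, once $m$ is reduced by a factor of order $\log^{d+1}m$ to meet the budget. The integrals of $\tilde u_l$ require no further runs. We do not bound the arithmetic needed to compute them.

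## 4 Applications

### 4.1 Monotone Output with Uniform Inputs

Let $X$ be uniform on $D$ with $d\ge2$. Suppose that the scalar model $g$ satisfies (A.1) and that $|\partial_ig|\ge1/B$ for all $i$. Then $k=d$. For $1\le j\le d-1$, estimator (6) gives an unbiased estimate of $F^{(j)}$ whose MISE on a bounded interval is
$$\widetilde O\big(m^{-(2\alpha+1)+(2j-1)/d}\big).$$

For comparison, consider
$$Y=X_1+\dots+X_p+w\cdot(X_{p+1},\dots,X_d),\qquad w\in[1,2]^{d-p},\quad 1\le p<d.$$
The uniform-input GLR density estimator of [17], applied to $X_1$, equals the conditional density of $Y$ given the other inputs. Integrating out $X_2,\dots,X_p$ and averaging over points $x^{(1)},\dots,x^{(m)}\in[0,1]^{d-p}$ gives
$$\frac1m\sum_{\nu=1}^mf_p(z-w\cdot x^{(\nu)}),\tag{8}$$
where $f_p$ is the density of a sum of $p$ uniform variables.

**Proposition 1.** *Suppose that, almost surely, every axis-parallel cube of volume $1/m$ contains at most $\Gamma$ of the points. Then for some $w$, the MISE of (8) over $\mathbb R$ is at least $c\,m^{-1-(2p-1)/(d-p)}$, where $c=c(d,\Gamma)>0$.*

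The hypothesis holds for all nets with a fixed base and bounded quality parameter, including scrambled Sobol' nets. For $d=10$, the worst-case MISE exponent is thus at most $10/9$ for GLR, and at most $11/8$ after one further input is integrated out. With the same family of nets, (6) has exponent $2.9$.

### 4.2 Stochastic Activity Network

The network in [17] has the three random paths $(1,4,6)$, $(2,5,6)$ and $(1,3,5,6)$. Consider a variant with bounded inputs, in which activity $i$ has duration $Y_i(X_i,X_7,\dots,X_d)$. Here $X_7,\dots,X_d$ are common risk factors, and $|\partial_iY_i|$ is bounded away from zero. Let $g$ list the three path lengths, and assume (A.1).

For $i\le6$, the quantity $\xi\cdot\partial_ig$ is $\partial_iY_i$ times the $i$th of the linear forms
$$\xi_1+\xi_3,\quad\xi_2,\quad\xi_3,\quad\xi_1,\quad\xi_2+\xi_3,\quad\xi_1+\xi_2+\xi_3 .$$
Any four of these have rank three, so (A.2) holds with $k=3$. Theorem 1 gives variance $\widetilde O(m^{-2\alpha-2/3})$ for the density of the longest of these paths, and $\widetilde O(m^{-2\alpha})$ for the derivative of that density. Neither exponent depends on the number of risk factors.

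### 4.3 Single-Server Queue

In an initially empty queue, the waiting time of a fixed customer is the positive part of a maximum of partial sums. Each summand is a service time minus an interarrival time. Let $g$ list these partial sums.

Suppose that each time is a function of its own bounded input, with derivative bounded away from zero, and that (A.1) holds. Every nonzero combination of the partial sums contains some summand, and hence two inputs. Thus (A.2) holds with $k=2$, and Theorem 1 gives variance $\widetilde O(m^{-2\alpha-1/2})$ for the waiting-time density at $z>0$.

## 5 Conclusions

Under (A.1)–(A.4), the optimal MSE exponent for the sensitivity of a discontinuous performance is $2\alpha+1-2(j-s)/k$. It is attained without bias and without input derivatives. The freedom to choose the inputs in GLR determines the rate, and the optimal estimator exploits all choices at once.

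The results are asymptotic for fixed $d$. The constants and logarithmic powers are large, and we report no numerical experiments. Unbounded inputs, such as the exponential and lognormal variables in [17], are not covered. We also do not know whether the optimal rate can be reached with nearly linear arithmetic when $k<d$.

## A Appendix

We fix $\theta$ and omit it. For $A\ge1$, call $g$ *$A$-regular* if

- $|g|\le2B$ and $|\partial_ig|\le2B$ for all $i$;
- (A.2) holds with $2B$ in place of $B$;
- $\|g\|_\alpha\le A$ and $\|\partial_ig\|_\alpha\le A$ for all $i$.

For the true model $A$ is a constant, and for surrogates it will be $O(\log^dm)$. We write $a\lesssim b$ if $a\le C(A(l+1))^Cb$, with $C$ depending only on $d,n,\alpha,j,s,B$. In particular $N\lesssim1$. Put $v=\alpha$ in case (i) of (A.4), and $v=0$ otherwise.

### Preliminary Lemmas

**Lemma 1.** *Let $g$ be $A$-regular. Freeze at most $k-1$ coordinates, and let $x'$ denote the others. Then for every measurable $M$,*
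$$\int|M(g)|^2dx'\lesssim\int_{|y|\le2B}|M(y)|^2dy.$$

*Proof.* By (A.2), the Jacobian in $x'$ has $n$th singular value at least $1/(2B)$. By the Cauchy–Binet formula, at each point some $n\times n$ submatrix has determinant bounded away from zero. Its entries are bounded, so its inverse is bounded too.

All second derivatives of $g$ are at most $A$. Hence, on a cube of side $c/A$, the map $g$ is injective in the corresponding $n$ variables when the others are fixed, and its determinant stays bounded away from zero. Change variables in each of $O(A^d)$ such cubes. □

The next lemma is the main estimate. For $I\subset\{1,\dots,d\}$, a vector indexed by $I$ is extended by zeros, and $Z_I$ has independent binomial $(N,1/2)$ coordinates in $I$.

**Lemma 2.** *Let $l\ge l_0$, and let $\psi\in L^2(\mathbb R^n)$ have spectrum in $2^{l-1}\le|\xi|\le2^{l+1}$. There is a function $M\ge0$, with $\|M\|_{L^2(|y|\le2B)}\lesssim\|\psi\|_2$, that has the following property.*

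*Let $g$ be $A$-regular, let $\|P\|_\alpha\le A$, and put $q=d-|I|$. Suppose that $x\in D$ has $x_i\le1-Nh$ for $i\in I$, and that $x_i$ is within $Nh$ of $\{0,1\}$ for $i\notin I$. Then for $y\in[0,N]^I$ and $\beta\in\{0,\dots,\alpha\}^d$,*
$$|\rho\,\psi(g)|(x+hy)\lesssim h^{vq}M(g(x)),\tag{9}$$
$$h^{|\beta|}\,\big|\mathbb E\,\partial^\beta\big(\rho P\,\psi(g)\big)(x+hZ_I)\big|\lesssim h^{vq+\alpha(k-q)_+}M(g(x)).\tag{10}$$

*Proof.* **Step 1: the majorant.** Partition frequency space into boundedly many cones whose sections by the unit sphere have diameter at most $1/(8B^2)$. Split $\psi$ accordingly. It suffices to treat one piece, so assume that the spectrum of $\psi$ lies in one cone.

Apply (A.2) at $x$ to one direction of this cone. It gives a set $G$ of $k$ indices such that $|\xi\cdot\partial_ig(x)|\ge|\xi|/(4B)$ for $i\in G$ throughout the cone. On the spectrum of $\psi$ we therefore have
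$$\frac1{16B^2}\le h\,|\xi\cdot\partial_ig(x)|\le2,\qquad i\in G.\tag{11}$$

Define
$$M(y)=\|\psi\|_2+\max_{|\gamma|\le2\alpha d}\ \sup_{|y'-y|\le dN2^{-l}}h^{|\gamma|}|\partial^\gamma\psi(y')|.$$
On a ball of radius $\varrho$, Sobolev's inequality gives
$$\sup|\chi|^2\le C\sum_{|\gamma|\le n}\varrho^{2|\gamma|-n}\int|\partial^\gamma\chi|^2.$$
Apply this with $\varrho=dN2^{-l}$, integrate over the center, and use $\|\partial^\gamma\psi\|_2\le2^{(l+1)|\gamma|}\|\psi\|_2$. This proves the bound on the norm of $M$.

Since $|g(x+hy)-g(x)|\le dN2^{-l}$, we have $|\psi(g(x+hy))|\le M(g(x))$. In case (i), Taylor's formula from the $q$ nearby faces gives $|\rho(x+hy)|\lesssim h^{\alpha q}$. This proves (9).

**Step 2: a class of expansions.** Call a function $V$ on $[0,N]^I$ *expandable of size $a$* if $V=\sum_{R\subset I}V_R$, where

- $|V_R|\lesssim a\,h^{\alpha|R|}$;
- for each $i\in I\setminus R$, $V_R$ is a polynomial of bounded degree in $y_i$ when the other coordinates are fixed.

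A product of boundedly many expandable functions is expandable, and the sizes multiply. To see this, assign the term $V_RV'_{R'}$ to the set $R\cup R'$.

If $\|u\|_\alpha\lesssim1$ and $\gamma\in\{0,\dots,\alpha\}^d$, then
$$V(y)=h^{|\gamma|}(\partial^\gamma u)(x+hy)\quad\text{is expandable of size }1.\tag{12}$$
Indeed, let $\Pi_i$ take the Taylor polynomial at $y_i=0$ of degree $\alpha-\gamma_i-1$, with $\Pi_i=0$ if $\gamma_i=\alpha$. Put
$$V_R=\prod_{i\in R}(1-\Pi_i)\prod_{i\in I\setminus R}\Pi_i\,V.$$
Each $i\in R$ contributes a factor at most $h^{\gamma_i}(Nh)^{\alpha-\gamma_i}\lesssim h^\alpha$. No variable of $u$ is differentiated more than $\alpha$ times, so (12) follows.

For $u=\rho P$, the size in (12) improves to $h^{vq}$. In case (i), this follows by also applying Taylor's formula from the nearby face in each coordinate $i\notin I$.

Now let $J$ be the Jacobian of $g$ at $x$, and put
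$$\varepsilon(y)=\frac{g(x+hy)-g(x)}h-Jy=\sum_{i\in I}y_i\int_0^1\big[\partial_ig(x+\tau hy)-\partial_ig(x)\big]d\tau.$$
Apply (12) to $u=\partial_ig$, with $\gamma=0$ and step $\tau h$, and integrate over $\tau$. This shows that the components of $\varepsilon$ are expandable of size $1$. The bound on second derivatives also gives $|\varepsilon|\lesssim h$.

**Step 3: reduction to a linear argument.** By the product and chain rules, $h^{|\beta|}\partial^\beta(\rho P\psi(g))$ is a sum of boundedly many terms
$$h^{|\beta^0|}\partial^{\beta^0}(\rho P)\cdot\prod_{\nu=1}^{|\gamma|}h^{|\beta^\nu|-1}\partial^{\beta^\nu}g_{c_\nu}\cdot h^{|\gamma|}(\partial^\gamma\psi)(g).$$
Here $\sum_{\nu\ge0}\beta^\nu=\beta$, $\beta^\nu\ne0$ for $\nu\ge1$, and $|\gamma|\le\alpha d$.

Evaluate such a term at $x+hy$. The first factor is expandable of size $h^{vq}$. Each middle factor has the form (12), with $u$ a component of some $\partial_ig$.

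In the last factor, write $g(x+hy)=g(x)+hJy+h\varepsilon(y)$ and expand about $g(x)+hJy$ through order $\alpha d-1$. Since $|\varepsilon|\lesssim h$, the remainder contributes $\lesssim h^{vq+\alpha d}M(g(x))$. It remains to bound expressions
$$\mathbb E\big[V(Z_I)\,\chi(g(x)+hJZ_I)\big],$$
where $V$ is expandable of size $h^{vq}$ and $\chi=h^{|\gamma|}\partial^\gamma\psi$ with $|\gamma|\le2\alpha d$.

**Step 4: cancellation.** Consider one term $V_R$. If $R\supset G\cap I$, then $|R|\ge(k-q)_+$, and the term satisfies (10) directly.

Otherwise, choose $i\in(G\cap I)\setminus R$ and condition on all coordinates of $Z_I$ except $Z_i$. Then $V_R$ is a polynomial in $Z_i$ of bounded degree. Its coefficients are $\lesssim h^{vq}$, because it obeys that bound on $[0,1]$.

Writing $Z_i$ as a sum of $N$ Bernoulli variables and expanding its $p$th power gives
$$\big|\mathbb E[Z_i^pe^{\mathrm i\tau Z_i}]\big|\le N^p|\cos(\tau/2)|^{N-p},\qquad|\tau|\le2.$$
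Take $\tau=h\,\xi\cdot\partial_ig(x)$ with $\xi$ in the spectrum of $\chi$. By (4) and (11), the right-hand side is $\lesssim2^{-(\alpha d+n)l}$.

Finally, $\|\widehat\chi\|_1\lesssim2^{nl/2}\|\psi\|_2$ by the Cauchy–Schwarz inequality. Fourier inversion therefore bounds the term by $\lesssim h^{vq+\alpha d}\|\psi\|_2$. This proves (10). □

The last lemma is a standard sparse-grid construction. We include the derivative bounds that we need.

**Lemma 3.** *There is a linear map $u\mapsto\tilde u\in C^\infty(D)$, using $O(m\log^{d-1}m)$ values of $u$ at fixed points, such that*
$$\|\tilde u\|_\alpha+m^\alpha\|u-\tilde u\|_\infty\le C(\log m)^d\,\|u\|_\alpha,$$
$$\|\partial_i\tilde u\|_\alpha+m^\alpha\|\partial_i(u-\tilde u)\|_\infty\le C(\log m)^d\,(\|u\|_\alpha+\|\partial_iu\|_\alpha).$$

*Proof.* In one variable, interpolate $u$ by a polynomial of degree $\alpha$ at equispaced points in each dyadic cell of length $2^{-\nu}$. Glue these polynomials with a smooth partition of unity at the same scale, and call the result $T_\nu u$. Put $\Delta_0=T_0$ and $\Delta_\nu=T_\nu-T_{\nu-1}$.

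For $\nu\ge1$, the operator $\Delta_\nu$ is local and annihilates polynomials of degree at most $\alpha$. Hence
$$\|(\Delta_\nu u)^{(p)}\|_\infty\le C_p2^{\nu(p-p')}\|u^{(p')}\|_\infty,\qquad p\ge0,\quad p'\in\{\alpha,\alpha+1\}.$$
For $\nu=0$ the same holds with $p'=0$. Applying these bounds one variable at a time to the tensor products $\Delta_{\boldsymbol\nu}$ gives
$$\|\partial^\beta\Delta_{\boldsymbol\nu}u\|_\infty\le C2^{\beta\cdot\boldsymbol\nu-\alpha|\boldsymbol\nu|}\|u\|_\alpha,$$
$$\|\partial^\beta\partial_i\Delta_{\boldsymbol\nu}u\|_\infty\le C2^{\beta\cdot\boldsymbol\nu-\alpha|\boldsymbol\nu|}(\|u\|_\alpha+\|\partial_iu\|_\alpha),$$
where $|\boldsymbol\nu|=\sum_i\nu_i$.

We have $u=\sum_{\boldsymbol\nu}\Delta_{\boldsymbol\nu}u$ uniformly. Let $\tilde u$ be the sum over $|\boldsymbol\nu|\le\log_2m$. Summing the bounds over these indices controls $\tilde u$. Summing them over the other indices, with $\beta=0$, controls the errors. □

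### Bounds for One Level and Unbiasedness

For $1\le|\gamma|\le j$, the kernel $\partial^\gamma K_l$ has integral zero. By (A.3) and Minkowski's inequality,
$$\|\partial^\gamma\varphi_l\|_2\le\int|y|^s|\partial^\gamma K_l(y)|\,dy\le C2^{\sigma l}.\tag{13}$$
For $l<l_0$, these functions and each of their derivatives are bounded, so $\|u_l\|_\alpha\le C$.

For $l\ge l_0$, write $S_l=\sum_IS^I$, where $S^I$ applies $S^{\rm in}$ in the coordinates of $I$ and $S^{\rm bd}$ in the other $q=d-|I|$ coordinates. Then $S^Iu(t)$ is a sum of $(2N)^q$ terms of the form
$$c\,\mathbb E\,u(x(t)+hZ_I),\qquad0\le c\le h^q.\tag{14}$$
Here $x_i(t)$ is affine in $t_i$, with slope in $[1/2,1]$ for $i\in I$ and slope $\pm h$ otherwise. The point $x(t)$ satisfies the hypotheses of Lemma 2.

Freeze $\min(q,k-1)$ of the coordinates outside $I$, and change variables from $t$ to $x$ in all the others. Lemma 1 gives
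$$\|M(g(x(\cdot)))\|_2\lesssim h^{-(q-k+1)_+/2}\|\psi\|_2.\tag{15}$$
Define
$$b_q=(1+v)q-\tfrac12(q-k+1)_+,\qquad\delta_q=b_q+\alpha(k-q)_+-\sigma .$$
A derivative in $t_i$ with $i\notin I$ brings a factor $h$. Thus (10) and (13)–(15) yield
$$\|S^Iu_l\|_2\lesssim2^{-\delta_ql},\qquad\|S^Iu_l\|_{\alpha,2}\lesssim2^{\alpha(d-q)l}\,2^{-\delta_ql}.\tag{16}$$

We have $b_q=(1+v)q$ for $q<k$, and $b_q\ge(1+v)k-1/2$ for $q\ge k$. Hence $\delta_q\ge\alpha k-\sigma$ in case (i), and $\delta_q\ge1$ in case (ii). In both cases,
$$\Big|\int_Du_l\Big|\le\|S_lu_l\|_2\lesssim2^{-\delta l}.$$
This bound is uniform in $\theta$. It also holds when the order $j$ in (3) is replaced by any of $1,\dots,j$.

The partial sums of $\sum_l\varphi_l$ converge to $\varphi$ boundedly and almost everywhere. By Lemma 1, $g(X;\theta)$ has a density. Therefore $\mu=\sum_l\int\rho\,\varphi_l(g)$. The first $j$ differentiated series converge uniformly, so $\mu\in C^j$ and
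$$\mu^{(j)}=\sum_l\int_Du_l=\sum_l\int_DS_lu_l.$$

It follows that (6) and (7) are unbiased. Moreover,
$$\mathbb E\,T^2=\sum_{l>L}\frac{\|S_lu_l\|_2^2}{\pi_l}=\widetilde O(2^{-2\delta L})=\widetilde O(m^{-2\alpha-2}),$$
which is negligible in both theorems. The term $T$ uses $O(L^d)$ runs on average, and the other terms use $O(mL^{d+1})$.

There are only $O(\log m)$ pairs $(l,I)$ with $l\le L$. It therefore suffices to bound the standard deviation of each separately.

### Proof of Theorem 1

Put $r=g-\tilde g$ and $g_\tau=\tilde g+\tau r$. By Lemma 3, the functions $r$, $\partial_ir$ and $P_\gamma-\tilde P_\gamma$ are uniformly $\widetilde O(m^{-\alpha})$. For large $m$, all $g_\tau$ with $\tau\in[0,1]$ are thus $A$-regular with $A=O(\log^dm)$, and $\|\tilde P_\gamma\|_\alpha\le A$. In particular, (16) also holds for $\tilde u_l$.

For $l<l_0$ we have $\|u_l-\tilde u_l\|_2\lesssim m^{-\alpha}$. Now let $l\ge l_0$. With $\psi=\partial^\gamma\varphi_l$, the difference $u_l-\tilde u_l$ is the sum over $\gamma$ of
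$$\rho\,(P_\gamma-\tilde P_\gamma)\,\psi(\tilde g)+\int_0^1\rho P_\gamma\;r\cdot\nabla\psi(g_\tau)\,d\tau .$$
Insert this in (14), and bound the first term by (9). In the second term, write
$$r(x+hZ_I)=r(x)+\big[r(x+hZ_I)-r(x)\big].$$

The bracket is $\lesssim hm^{-\alpha}$. Its factor $h$ offsets the factor $2^l$ in $\|\nabla\psi\|_2$, so (9) again suffices.

The factor $r(x)$ comes out of the expectation, and (10) applies to what remains. If $q<k$, the gain $h^{\alpha(k-q)}$ offsets the factor $2^l$. If $q\ge k$, that factor stays. Using (13) and (15), we obtain
$$\|S^I(u_l-\tilde u_l)\|_2\lesssim m^{-\alpha}\,2^{l(\sigma-b_q+\mathbf 1\{q\ge k\})}.\tag{17}$$

By (16), the same norm is $\lesssim2^{-\delta_ql}$. Take the geometric mean of this bound and (17), with weights $\sigma/(\alpha k)$ and $1-\sigma/(\alpha k)$. The result is $m^{\sigma/k-\alpha}2^{lE_q}$, where
$$E_q=\begin{cases}\sigma q/k-b_q,&q<k,\\ \sigma+1-\sigma/(\alpha k)-b_q,&q\ge k.\end{cases}$$

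We check that $E_q\le0$.

- For $q<k$, this follows from $\sigma\le(1+v)k$.
- For $q\ge k$ in case (i), we have $\sigma+1-\sigma/(\alpha k)\le\alpha k\le b_q$.
- For $q\ge k$ in case (ii), we have $\sigma+1\le k-1/2\le b_q$.

Hence $\|S_l(u_l-\tilde u_l)\|_2=\widetilde O(m^{\sigma/k-\alpha})$ for all $l\le L$. Averaging over $m$ independent points gives the stated variance. □

### Proof of Theorem 2

*The base model.* Evaluate a basis of the polynomials of degree less than $n$ at the points $1,\dots,k+n-1$. Choose the first basis polynomial to vanish at the last $n-1$ of these points. Rescale the first $k$ columns and append zero columns. This gives an $n\times d$ matrix $H$ whose first row consists of $k$ ones followed by zeros.

Every nonzero combination of the rows of $H$ has at least $k$ nonzero entries. By compactness, the $k$th largest absolute entry of $\xi^TH$ is bounded below for unit $\xi$.

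Choose an interior point $x^*$ with $\rho(x^*)>0$. Let $g^0(x)=H(x-x^*)$, and subtract constants from components $2,\dots,n$ so that they stay below $-1$.

*The perturbations.* Write $x'=(x_1,\dots,x_k)$. Fix a small cube around $(x^*)'$ on which the marginal density of $X'$ is bounded below and $|g_1^0|\le1/2$. Choose $h\asymp m^{-1/k}$ so that this cube contains $2m$ disjoint cubes of side $h$, with centers $x_Q\in(x^*)'+h\mathbb Z^k$.

Let $\zeta\ge0$ be smooth, nonzero and supported in $\{\sum_i|y_i|\le1/6\}$. For signs $\epsilon_Q$, put
$$\zeta_Q(x)=c_1h^{\alpha k+1}\zeta\!\left(\frac{x'-x_Q}h\right),\qquad g(x;\theta)=g^0(x)+\sum_Q\epsilon_Q\zeta_Q(x)\,e_1-\theta\mathbf 1.$$
The nonzero derivatives of $\zeta_Q$ that enter (A.1) have order at most $\alpha k+1$. For small $c_1$ and large $B$, all these models therefore satisfy (A.1)–(A.2). Also,
$$\int\rho\,\zeta_Q\ge c\,h^{\alpha k+k+1}.\tag{18}$$

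The supports of the $\zeta_Q$ are disjoint. In both (a) and (b), the target is thus a constant plus $\frac12\sum_Q\epsilon_Q\Delta_Q$, where $\Delta_Q$ is the effect of switching $\epsilon_Q$ from $-1$ to $1$.

Draw the signs independently and uniformly. Each run reveals at most one sign. Given everything the algorithm has seen, the unrevealed signs are still independent and uniform, and on average at least $m$ of them remain. The average squared error is consequently at least
$$\frac m4\min_Q\|\Delta_Q\|^2.\tag{19}$$
The norm is the absolute value in (a), and the $L^2(-1,1)$ norm in (b).

*(a)* Put $\lambda=2\pi/h$ and
$$\varphi(y)=c_2\lambda^{-s}\sin(\lambda y_1+j\pi/2)\,\chi(y),$$
where $\chi$ is a smooth cutoff equal to $1$ for $|y|\le2B$. The $L^2$ modulus of continuity of $\varphi$ is at most $Cc_2\lambda^{-s}\min(1,\lambda|y|)$, so (A.3) holds for small $c_2$.

We have $\mu^{(j)}(0)=c_2\lambda^\sigma\,\mathbb E\sin(\lambda g_1)$, and hence
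$$\Delta_Q=2c_2\lambda^\sigma\int\rho\,\cos(\lambda g_1^0)\sin(\lambda\zeta_Q).$$
On the support of $\zeta_Q$, the cosine is at least $1/2$ and $0\le\lambda\zeta_Q\le1$. By (18), $\Delta_Q\ge c\,h^{\alpha k+k-\sigma}$. Substitution in (19) proves (a).

*(b)* For $|z|<1$ we have $F(z)=\mathbb P(g_1(X;0)\le z)$. Let $W_Q$ be the change in $F$ caused by switching $\epsilon_Q$. By Theorem 1 it is of class $C^j$, and $\Delta_Q=W_Q^{(j)}$.

The function $W_Q$ is supported in an interval of length $Ch$ inside $(-1,1)$. Its integral is minus the change in the mean, so $|\int W_Q|=2\int\rho\,\zeta_Q$. The Poincaré and Cauchy–Schwarz inequalities give
$$\|W_Q^{(j)}\|_2\ge c\,h^{-j}\|W_Q\|_2\ge c'h^{-j-1/2}\Big|\int W_Q\Big|\ge c''h^{\alpha k+k+1/2-j}.$$
Substitution in (19) proves (b). □

### Proof of Theorem 3

Put $\kappa=(\alpha k-\sigma)/d$, so that $0<\kappa\le\alpha$. By (5), each level $l<l_0$ has standard deviation $\widetilde O(m^{-1/2-\alpha})$.

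For $l_0\le l\le L$, (5) and (16) bound the standard deviation of $Q_m(S^Iu_l)$ by
$$\widetilde O(m^{-1/2})\,2^{-\delta_ql}\min\big(1,m^{-\alpha}2^{\alpha(d-q)l}\big)\le\widetilde O(m^{-1/2-\kappa})\,2^{l(\kappa(d-q)-\delta_q)}.$$
Here we used $\min(1,t)\le t^{\kappa/\alpha}$. It remains to check that $\delta_q\ge\kappa(d-q)$.

In case (i), $\delta_q\ge\alpha k-\sigma=\kappa d$. In case (ii) with $k=d$, we have $\delta_d>0$, while for $q<d$,
$$\delta_q-\kappa(d-q)=q(1-\sigma/d)\ge0.$$
This proves the theorem. □

### Proof of Proposition 1

Put $d'=d-p$, and fix a realization of the points. Let $\eta$ be a smooth probability density supported in $[1,2]^{d'}$. Constants may depend on $d$ and $\Gamma$.

Let $\mathcal N(\epsilon)$ count the ordered pairs of points, including the diagonal pairs, at distance at most $\epsilon$. The hypothesis gives
$$m\le\mathcal N(\epsilon)\le Cm\max(1,m\epsilon^{d'}).$$
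For a large integer $R$, consider the scales $R^{-2\nu}m^{-1/d'}$ with $0\le\nu<R$. By the pigeonhole principle, one of them, say $\epsilon$, satisfies $\mathcal N(\epsilon)-\mathcal N(\epsilon/R^2)\le Cm/R$.

Put $\omega_0=R/\epsilon$, so that $m^{1/d'}\le\omega_0\le R^{2R}m^{1/d'}$. For $\omega\in[\omega_0,2\omega_0]$, expand
$$\int\Big|\sum_\nu e^{\mathrm i\omega w\cdot x^{(\nu)}}\Big|^2\eta(w)\,dw=\sum_{\nu,\nu'}\operatorname{Re}\widehat\eta\big(\omega(x^{(\nu)}-x^{(\nu')})\big).$$
The pairs fall into three groups.

- Each pair within distance $\epsilon/R^2$ contributes at least $1/2$, and there are at least $m$ such pairs.
- The pairs at distances between $\epsilon/R^2$ and $\epsilon$ contribute at least $-Cm/R$ in total.
- The remaining pairs also contribute at least $-Cm/R$. This follows by summing $|\widehat\eta(y)|\le C|y|^{-d'-1}$ over dyadic shells.

For a sufficiently large fixed $R$, the total is at least $m/4$.

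The Fourier transform of the error of (8) has modulus
$$\left|\frac{2\sin(\omega/2)}{\omega}\right|^p\cdot\left|\frac1m\sum_\nu e^{\mathrm i\omega w\cdot x^{(\nu)}}-\int_{[0,1]^{d'}}e^{\mathrm i\omega w\cdot x}dx\right|.$$
For $\omega\in[\omega_0,2\omega_0]$, the integral is at most $(2/\omega)^{d'}\le2^{d'}/m$ in modulus. The $\eta$-average of the square of the second factor is therefore at least $c/m$.

By Plancherel's theorem, the $\eta$-average of the integrated square error is at least
$$c\,m^{-1}\omega_0^{1-2p}\ge c'\,m^{-1-(2p-1)/d'}.$$
Take expectations over the points and choose a $w$ that attains at least the average. □
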